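\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Cad}{\tilde C_{ad}}
\newcommand{\cL}{\mathcal L}
\newcommand{\bD}{\mathbb D}

\title[The effective number of data frames]{Quantitative Magnetic Resonance Imaging: The Effective Number of Data Frames of an IR-bSSFP Flip Angle Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantitative magnetic resonance imaging estimates the proton density and the relaxation times $T_1$, $T_2$ from $L$ noisy data frames. We determine how much additional frames help in the discrete IR-bSSFP model with a fixed repetition time, constant or alternating phase and no off-resonance. To every sequence of flip angles, bounded away from $0$ and $\pi$, we assign an explicit effective number of frames $N$. The smallest eigenvalue of the Fisher information at unit noise is at most a constant times $N$, and the worst-case mean squared error of every estimator is at least of order $1/N$. Conversely, for every sequence the order $N$ is attained, together with a local Lipschitz stability estimate, outside a set of relaxation times of arbitrarily small area. The constants depend on this area but not on the sequence or its length. The exceptional set cannot be omitted in general. As a consequence, we characterize the infinite sequences for which the information diverges at almost every tissue.
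\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Quantitative magnetic resonance imaging (qMRI) assigns to each pixel a proton density $\rho$ and relaxation times $\theta=(T_1,T_2)$. In Magnetic Resonance Fingerprinting \cite{Ma}, the tissue is excited by pulses with flip angles $\alpha_1,\dots,\alpha_L$, and one sub-sampled frame of Fourier data is recorded after each pulse. Dong, Hinterm\"uller and Papafitsoros \cite{DHP} recover the parameters from the non-linear system
\begin{equation}\label{eq:Q}
\mathsf P^{(\ell)}\mathcal F\big(\rho\,T_{x,y}M_\ell(\theta)\big)=\mathsf D^{(\ell)},\qquad \ell=1,\dots,L.
\end{equation}
Here $M_\ell$ follows the discrete Bloch dynamics of Inversion Recovery balanced Steady State Free Precession (IR-bSSFP), $T_{x,y}$ extracts the transverse component, $\mathcal F$ is the Fourier transform and $\mathsf P^{(\ell)}$ is a sampling mask.

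One expects a large $L$ to average out the noise. In \cite[Theorem 4.8]{DHP} the error rate $L^{-1/2}$ is proved for the least-squares solution of $L$ linear systems, provided that each has full column rank, with singular values bounded uniformly from above and below. The Jacobian of a single frame does not have this property, because it supplies at most two real numbers per pixel for three unknowns. The experiments in \cite[Table 2]{DHP}, which use constant flip angles, also show signs of saturation. From $L=40$ to $L=160$ the error in $T_1$ still falls, but those in $T_2$ and $\rho$ only move from $0.0051$ to $0.0041$ and from $0.0090$ to $0.0085$. This raises the question of which quantity takes the place of $L$ for the actual dynamics.

Several works touch on this question. Davies et al.\ \cite{DPVW} prove recovery from randomly sub-sampled data. They assume that the excitation separates the tissues and is persistent, in the sense that differences of signals are spread over the frames. Kaltenbacher \cite{Kal} obtains uniqueness and local stability for particular elementary pulse sequences. Cram\'er--Rao bounds are evaluated and optimized numerically in \cite{Ass,Lei,Zhao}. It is well known that balanced steady states at one repetition time and one phase increment do not separate all three parameters on resonance, which is why the method of \cite{DRP} measures $T_1$ separately. The loss of encoding power under very slow variation of the pulses is discussed in \cite{Ass}. In systems theory, constant inputs are known to be insufficient for identifying generic bilinear systems \cite{SWM}. We are not aware of a result that determines the order of the information for an arbitrary flip angle sequence.

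\subsection{Our contribution}
We work with a fixed repetition time, constant or alternating phase, no off-resonance, and flip angles bounded away from $0$ and $\pi$. This includes the pulse sequences used in the experiments of \cite{DHP}. Set
\begin{align*}
V&=\sum_{\ell=1}^{L-1}(\alpha_{\ell+1}-\alpha_\ell)^2,\\
W&=\min_{m_1,m_2\in\mathbb R}\ \sum_{\ell=1}^{L-1}\Big[(\alpha_\ell+\alpha_{\ell+1}-m_1)^2+(\cos\alpha_\ell+\cos\alpha_{\ell+1}-m_2)^2\Big],
\end{align*}
and define the \emph{effective number of frames}
\begin{equation}\label{eq:N}
N=1+\min\{V,W\}.
\end{equation}
Let $\lambda(x)$ be the smallest eigenvalue of the Fisher information of one fully sampled pixel with parameters $x=(\rho,\theta)$, at unit noise level. The parameters range over a compact box, and the constants below depend neither on $L$ nor on the sequence.

Our first result, Theorem \ref{thm:upper}, is that $\lambda(x)\le CN$ for every sequence and every tissue. With noise variance $\sigma^2$ and $p$-fold undersampling, every estimator therefore has a worst-case mean squared error of order at least $\min\{1,p\sigma^2/N\}$; see Theorem \ref{thm:stat}. For constant or two-periodic flip angles we have $N=1$, so this error does not tend to zero.

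Our main result, Theorem \ref{thm:lower}, is that there is no other obstruction common to all tissues. For every sequence and every $\eta\in(0,1]$,
\[
C^{-1}\eta^2N\le\lambda(x)\le CN
\]
unless $\theta$ lies in a set of area at most $C\eta^\gamma$, where $\gamma>0$. The lower estimate extends to the non-linear signal map on neighbourhoods whose size is independent of $L$. No randomness, smoothness or periodicity of the sequence is required. Corollary \ref{cor} deduces a necessary and sufficient condition for the information to diverge at almost every tissue.

The exceptional set is unavoidable: each tissue admits sequences with $N$ of order $L$ and bounded $\lambda$ (Proposition \ref{prop:exc}). On the other hand, if $V$ is large and dominates the sum of the squared second differences, then $\lambda$ has order $N$ for all tissues with $T_2\le T_1$ (Theorem \ref{thm:smooth}).

The proofs start from the equation error of the recursion, a standard device in system identification \cite{Lj}. The signal is holomorphic in the relaxation factors $e^{-TR/T_i}$, so the lower estimate can be reduced to a neighbourhood of the point where both factors vanish. There, an uninformative sequence is an approximate orbit of an explicit interval map, and a monotonicity argument forces it to be nearly two-periodic.

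\subsection{Structure of the paper}
Section \ref{sec:back} describes the model and reduces it to a scalar recursion. Section \ref{sec:upper} bounds the information from above. Section \ref{sec:lower} contains the converse and the discussion of exceptional tissues. Noise and undersampling are treated in Section \ref{sec:stat}. The computations for two-periodic steady states are collected in the Appendix.

\section{Background on the IR-bSSFP dynamics}\label{sec:back}

\subsection{The model}
As in \cite[Section 4.1]{DHP}, let $M_e=(0,0,1)^\top$, $M_0=-M_e$ and
\[
M_\ell=\operatorname{diag}\big(e^{-TR/T_2},e^{-TR/T_2},e^{-TR/T_1}\big)R_{\phi_\ell}R_x(\alpha_\ell)R_{\phi_\ell}^\top M_{\ell-1}+(1-e^{-TR/T_1})M_e .
\]
Here $R_\phi$ is the rotation by $\phi$ about the third axis, and $R_x(\alpha)$ maps $m$ to $(m_x,\ m_y\cos\alpha+m_z\sin\alpha,\ m_z\cos\alpha-m_y\sin\alpha)$. The following is in force throughout.

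\begin{assumption}\label{ass}
The repetition time $TR>0$ is fixed, and either $\phi_\ell\equiv0$ or $\phi_\ell=(\ell-1)\pi$. We have $L\ge3$ and $\alpha_\ell\in[a,\pi-a]$ for a fixed $a\in(0,\pi/2)$. The parameters $x=(\rho,\theta)$ lie in a compact box $\Cad=[\rho_-,\rho_+]\times C_{ad}\subset(0,\infty)^3$ with non-empty interior.
\end{assumption}

The first component of $M_\ell$ vanishes, so $\rho\,T_{x,y}M_\ell=\mathrm i\cos(\phi_\ell)\,y_\ell(x)$ with a real signal $y(x)\in\mathbb R^L$. We denote by $\lambda(x)$ the smallest eigenvalue of
\[
F(x)=\sum_{\ell=1}^L\nabla y_\ell(x)\nabla y_\ell(x)^\top .
\]

Unless stated otherwise, constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $a$, $TR$ and $\Cad$. Sequences are multiplied entrywise, numbers are identified with constant sequences, and $f^\pm_\ell=f_{\ell\pm1}$. We write
\[
s=\sin\alpha,\qquad c=\cos\alpha,\qquad t=\cot\alpha .
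\]
The norm $\norm\cdot$ is Euclidean. It runs over $1\le\ell\le L$ for signals and over $1\le\ell\le L-1$ otherwise. The notation $f=g+O(\delta)$ means $\norm{f-g}\lesssim\delta$. We use it only for uniformly bounded sequences and $\delta\ge1$. Thus a bounded number of entries, such as those where a shift is undefined, can be ignored.

The projection $\Pi$ subtracts the mean over $1\le\ell\le L-1$. It satisfies
\begin{equation}\label{eq:pairs}
2(L-1)\norm{\Pi f}^2=\sum_{i,j}|f_i-f_j|^2 .
\end{equation}
We have $W=\norm{\Pi(\alpha+\alpha^+)}^2+\norm{\Pi(c+c^+)}^2$. With $U=1+\norm{\Pi\alpha}^2$,
\begin{equation}\label{eq:NU}
\alpha^+-\alpha^-=O(\sqrt N),\qquad N\lesssim U\lesssim L .
\end{equation}
The first relation holds because $\alpha^+-\alpha^-$ is both a sum of consecutive entries of $\alpha^+-\alpha$ and a difference of consecutive entries of $\alpha^++\alpha$.

\subsection{Bloch mapping as a scalar recursion}
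Put $E_1=e^{-TR/T_1}$ and $E_2=\pm e^{-TR/T_2}$, with the minus sign for alternating phases, and $\kappa=\rho|E_2|(1-E_1)$. The change of variables $x\mapsto(\kappa,E)$ is smooth and bi-Lipschitz near $\Cad$. We abbreviate
\[
S=E_1+E_2,\qquad D=E_1-E_2,\qquad P=E_1E_2 .
\]
With $z_\ell=\rho|E_2|[M_\ell]_z$, the dynamics reads
\begin{equation}\label{eq:yz}
y_\ell=c_\ell E_2y_{\ell-1}+s_\ell z_{\ell-1},\qquad z_\ell=E_1(c_\ell z_{\ell-1}-s_\ell E_2y_{\ell-1})+\kappa ,
\end{equation}
where $y_0=0$ and $z_0=-\kappa/(1-E_1)$. For a signal $v\in\mathbb C^L$, set $v_0=0$ and define $\cL_Ev\in\mathbb C^{L-1}$ by
\[
\cL_Ev=v^+/s^+-(E_1t+E_2t^+)v+Pv^-/s .
\]
Eliminating $z$ from \eqref{eq:yz} gives $y=\kappa u$, where
\[
\cL_Eu=1,\qquad u_1=-s_1/(1-E_1).
\]
This defines $u$ as a holomorphic function of complex $E$ with $|E_1|,|E_2|<1$. Fix $\frac12\le R_0<R<1$ such that $|E_1|,|E_2|\le R_0$ on $\Cad$. Let $\bD_0\subset\bD$ be the closed bidiscs with radii $R_0$ and $R$. By Cauchy's estimates, norm bounds for holomorphic quantities on $\bD$ carry over to their derivatives on $\bD_0$.

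\begin{lemma}\label{lem:L}
For $E\in\bD$ and $v\in\mathbb C^L$ we have $\norm v\asymp|v_1|+\norm{\cL_Ev}$. The same holds for the maximum norm. In particular, the entries of $u$ are uniformly bounded.
\end{lemma}

\begin{proof}
The bound $\gtrsim$ is clear. For the converse, define $z_0,\dots,z_{L-1}$ by the first equation of \eqref{eq:yz} with $v$ in place of $y$. The second equation then holds with $(\cL_Ev)_\ell$ in place of $\kappa$. Rotations preserve length, so $r_\ell=|(E_2v_\ell,z_\ell)|$ satisfies
\[
r_0=|v_1|/s_1,\qquad |v_{\ell+1}|\le r_\ell,\qquad r_\ell\le Rr_{\ell-1}+|(\cL_Ev)_\ell| .
\]
Young's convolution inequality completes the proof.
\end{proof}

We introduce the sequences
\[
Z_1=tu,\quad Z_2=t^+u,\quad Z_3=u^-/s,\qquad A_1=Z_1-E_2Z_3,\quad A_2=Z_2-E_1Z_3 .
\]
With $\partial_i=\partial/\partial E_i$, we have $\cL_E\partial_iu=A_i$. For two tissues $x,\tilde x$ and $h=\tilde E-E$, there is the exact identity
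\begin{equation}\label{eq:secant}
\begin{aligned}
\cL_{\tilde E}\big(y(\tilde x)-y(x)\big)&=\tilde\kappa-\kappa+\kappa\big(h_1Z_1+h_2Z_2-(\tilde P-P)Z_3\big)\\
&=\tilde\kappa-\kappa+\kappa\big(h_1A_1+h_2(A_2-h_1Z_3)\big),
\end{aligned}
\end{equation}
in which $Z_i$ and $A_i$ are evaluated at $E$.

\subsection{Two-periodic steady states}
We describe consecutive flip angles by
\[
\mu=\tfrac12(\alpha+\alpha^+),\qquad\nu=\tfrac12(\alpha-\alpha^+),\qquad n=\cos\nu,\qquad\xi=\cos\mu/\cos\nu .
\]
Then $\sin\mu\ge\sin a$ and
\begin{equation}\label{eq:xin}
\cos\mu=\xi n,\qquad c+c^+=2\xi n^2,\qquad ss^+=n^2(1-\xi^2).
\end{equation}
Hence $(\xi,n)$ lies in the rectangle $\mathcal R=[-\cos a,\cos a]\times[\sin a,1]$. If the two angles were repeated periodically, the steady state of $u$ would alternate between the solutions $Y,Y^*$ of
\begin{equation}\label{eq:steady}
\Big(\frac1{s^+}+\frac Ps\Big)Y^*-(E_1t+E_2t^+)Y=1,\qquad
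\Big(\frac1s+\frac P{s^+}\Big)Y-(E_1t^++E_2t)Y^*=1 .
\end{equation}
As shown in the Appendix, this system has determinant $\pm\Lambda/(ss^+)$ with $\Lambda=(1+P)^2+D^2-n^2(S^2\xi^2+D^2)$. Its solution is
\begin{equation}\label{eq:Y}
\begin{gathered}
Y=Y_0(\sin\mu+\omega\sin\nu),\qquad Y^*=Y_0(\sin\mu-\omega\sin\nu),\\
Y_0=\frac{n(1+P+S\xi)}{\Lambda},\qquad\omega=\frac{D+(1-P)\xi}{1+P+S\xi}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:Y}
The functions $Y_0$, $1/Y_0$ and $\omega$ are smooth on $\bD\times\mathcal R$. If $\alpha^+-\alpha^-=O(\delta)$, then uniformly on $\bD$
\[
u=Y+O(\delta),\qquad u^\pm=Y^*+O(\delta).
\]
Moreover, $\norm{\Pi Z_i}^2\lesssim U$ on $\bD$ for $i=1,2,3$.
\end{lemma}

\begin{proof}
Since $|E_1+\xi|\le|1+\xi E_1|$, the number $1+P+S\xi=(1+\xi E_1)+E_2(E_1+\xi)$ is not zero. Every point of $\mathcal R$ comes from a pair of angles in $(0,\pi)$. If $\Lambda$ vanished there, periodic repetition of this pair would admit a non-zero two-periodic $v$ with $(\cL_Ev)_\ell=0$ for $\ell\ge2$. For large $L$ this contradicts Lemma \ref{lem:L}, applied with a smaller $a$.

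Thus $Y$ is a Lipschitz function of the two angles, and exchanging them gives $Y^*$. It follows that $Y^\pm=Y^*+O(\delta)$, and so $\cL_EY=1+O(\delta)$ by \eqref{eq:steady}. Lemma \ref{lem:L} yields the two approximations. The last claim follows from these with $\delta=\sqrt U$, by \eqref{eq:pairs} and \eqref{eq:NU}.
\end{proof}

\section{Why more data frames need not help}\label{sec:upper}

Up to an error of size $\sqrt N$, the three sequences $Z_i$ are affine functions of a single one.

\begin{proposition}\label{prop:rank}
For every $E\in\bD$ there are a sequence $X$ with $\norm{\Pi X}^2\lesssim U$ and uniformly bounded numbers $f_i,g_i$, real if $E$ is real, such that
\[
Z_i=f_iX+g_i+O(\sqrt N),\qquad i=1,2,3 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:NU}, Lemma \ref{lem:Y} applies with $\delta=\sqrt N$.

Suppose first that $V\le W$. Then $Z_2=Z_1+O(\sqrt N)$ and $u^+/s^+=Z_3+O(\sqrt N)$. The equation $\cL_Eu=1$ becomes $(1+P)Z_3=1+SZ_1+O(\sqrt N)$, and we take $X=Z_1$.

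Now let $W<V$. Consider a $C^2$ function $\varphi$ on $\mathcal R$ for which $\varphi(0,n)$ is independent of $n$. Then $|\partial_n\varphi|\lesssim|\xi|$, and therefore
\[
|\varphi(\xi,n)-\varphi(\xi',n')|\lesssim|\xi-\xi'|+|\xi||n-n'|\lesssim|\xi n-\xi'n'|+|\xi n^2-\xi'n'^2| .
\]
The second step uses $n,n'\ge\sin a$ and the identities
\[
\xi n(n-n')=(\xi n^2-\xi'n'^2)-n'(\xi n-\xi'n'),\qquad n'(\xi-\xi')=(\xi n-\xi'n')-\xi(n-n').
\]
By \eqref{eq:pairs} and \eqref{eq:xin}, we obtain
\begin{equation}\label{eq:phi}
\norm{\Pi\varphi(\xi,n)}^2\lesssim W,
\end{equation}
with a constant that also depends on the $C^2$ norm of $\varphi$.

Take $X=\frac12(t^+-t)Y$. This is a bounded Lipschitz function of $(\alpha,\alpha^+)$, so $\norm{\Pi X}^2\lesssim U$. The Appendix shows that
\begin{equation}\label{eq:X}
\begin{aligned}
\tfrac12(t^++t)Y&=\xi\omega X+\frac{\xi nY_0}{ss^+}\big(\sin^2\mu-\omega^2\sin^2\nu\big),\\
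Y^*/s&=-(\xi+\omega)X+\frac{nY_0}{ss^+}\big(\sin^2\mu+\omega(2\xi+\omega)\sin^2\nu\big).
\end{aligned}
\end{equation}
The two slopes and the two intercepts are smooth functions on $\bD\times\mathcal R$. At $\xi=0$ we have $\omega=D/(1+P)$ and $\Lambda=(1+P)^2(1+\omega^2\sin^2\nu)$. There the first line has slope and intercept $0$, and the second has slope $-D/(1+P)$ and intercept $1/(1+P)$. None of these values depends on $n$. By \eqref{eq:phi}, all four functions can be replaced by their means at a cost $O(\sqrt N)$. Finally, $Z_1,Z_2,Z_3$ differ from $tY,\ t^+Y,\ Y^*/s$ by $O(\sqrt N)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, $\lambda(x)\le CN$ for all $x\in\Cad$. Moreover, if the ball of radius $r>0$ about $x$ lies in $\Cad$, then there is $\tilde x$ with
\[
r/C\le|\tilde x-x|\le r,\qquad\norm{y(\tilde x)-y(x)}\le C\sqrt N\,|\tilde x-x| .
\]
\end{theorem}

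\begin{proof}
Take $f_i,g_i$ from Proposition \ref{prop:rank}. The function
\[
h\mapsto f_1h_1+f_2h_2-f_3(\tilde P-P),\qquad\tilde P-P=E_2h_1+E_1h_2+h_1h_2,
\]
is harmonic on $\mathbb R^2$ and vanishes at the origin. It therefore has a zero on each circle $|h|=\tau$. For such an $h$, put $\tilde\kappa=\kappa-\kappa(g_1h_1+g_2h_2-g_3(\tilde P-P))$. Then $|\tilde\kappa-\kappa|\lesssim\tau$. If $\tau$ is a small fixed multiple of $r$, this defines a tissue $\tilde x$ with $\tau\asymp|\tilde x-x|\le r$.

In the first line of \eqref{eq:secant}, both the constant term and the coefficient of $X$ now cancel. Lemma \ref{lem:L} gives $\norm{y(\tilde x)-y(x)}\lesssim\tau\sqrt N$. Letting $r\to0$ proves $\lambda\lesssim N$ in the interior of $\Cad$, and continuity extends this to the boundary.
\end{proof}

\begin{remark}
We have $N=1$ for constant and for two-periodic sequences. A fixed Lipschitz profile $\alpha_\ell=g(\ell/L)$, such as a linear ramp, has $N\to1$ as $L\to\infty$. Perturbing a constant flip angle by at most $\varepsilon$ gives $N\le1+4\varepsilon^2L$, so the information stays bounded as long as $L\lesssim\varepsilon^{-2}$.
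\end{remark}

\section{Stability analysis for arbitrary flip angles}\label{sec:lower}

For two sequences let $f\wedge g=(f_ig_j-f_jg_i)_{i<j}$. By Lagrange's identity, $\norm{f\wedge g}$ equals $\norm f$ times the distance from $g$ to the span of $f$. Proposition \ref{prop:rank} and \eqref{eq:NU} give
\begin{equation}\label{eq:wedge}
\norm{\Pi Z_i\wedge\Pi Z_j}\lesssim\sqrt{UN}\qquad\text{on }\bD .
\end{equation}
The same bound holds for the holomorphic map
\[
G(E)=\Pi A_1\wedge\Pi A_2 .
\]
We first show that $G$ attains this size somewhere, and then that it does so at most real points.

\subsection{Sequences that are uninformative for all tissues}

\begin{lemma}\label{lem:mono}
Let $w$ take values in a bounded interval $I$, and let $\Psi:I\to\mathbb R$ be Lipschitz with $\Psi'\ge-\frac12$ almost everywhere. If $w^+=\Psi(w^-)+O(\delta)$ or $w^-=\Psi(w^+)+O(\delta)$, then $w^+-w^-=O(\delta)$. The constant also depends on bounds for $I$ and $|\Psi|$.
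\end{lemma}

\begin{proof}
Let $\Gamma$ be a primitive of $\Psi-\mathrm{id}$, so that $\Gamma''\ge-\frac32$. For $v,v'\in I$ and $r=v'-\Psi(v)$,
\[
\Gamma(v')-\Gamma(v)\ge(v'-v-r)(v'-v)-\tfrac34(v'-v)^2\ge\tfrac18(v'-v)^2-2r^2 .
\]
Take $(v,v')=(w_{\ell-1},w_{\ell+1})$, or the reversed pair, and sum over $\ell$. The left side telescopes to a bounded quantity.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\delta=1+U^{-1/2}\max_{|E_1|,|E_2|\le1/2}\norm{G(E)}$. Then $N\lesssim\delta^2$.
\end{proposition}

\begin{proof}
Since $N\lesssim U$, we may assume that $U$ exceeds a large constant. At $E=0$ we have $\cL_0v=v^+/s^+$. Hence, with $d=t^+s$ and apart from boundary entries,
\begin{equation}\label{eq:zero}
u=s,\qquad A_1=c,\qquad A_2=d,\qquad\partial_1u=sc^-,\qquad\partial_2u=sd^-\qquad\text{at }E=0 .
\end{equation}
Now $\norm{\Pi c}^2\asymp U$. Lemma \ref{lem:Y} and Cauchy's estimates give $\norm{\Pi(A_1(E)-A_1(0))}\lesssim|E|\sqrt U$ on $\bD_0$. So there is a constant $\varepsilon\in(0,\frac12]$ such that $\norm{\Pi A_1}\asymp\sqrt U$ for $|E_1|,|E_2|\le\varepsilon$. At each real point of this set, projecting $\Pi A_2$ onto $\Pi A_1$ yields
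\begin{equation}\label{eq:rel}
A_2=\beta A_1+K+O(\delta),
\end{equation}
with uniformly bounded real numbers $\beta,K$ that depend on the point.

\smallskip
\emph{Step 1: $\alpha^+-\alpha^-=O(\delta)$.} Let $\beta,K$ belong to $E=0$, so that $d=\beta c+K+O(\delta)$. For all $E$,
\[
G=\Pi A_1\wedge\Pi(A_2-\beta A_1),\qquad A_2-\beta A_1=(t^+-\beta t)u-(E_1-\beta E_2)Z_3 .
\]
The derivative $\partial=\beta\partial_1+\partial_2$ annihilates $E_1-\beta E_2$. At $E=0$, \eqref{eq:zero} therefore gives
\[
\partial(A_2-\beta A_1)=(d-\beta c)(\beta c^-+d^-)+O(1)=K(2\beta c^-+K)+O(\delta).
\]
Both $\partial G$ and $\Pi\partial A_1\wedge\Pi(A_2-\beta A_1)$ have norm $\lesssim\delta\sqrt U$ at $E=0$. By the product rule,
\[
|\beta K|\,\norm{\Pi A_1(0)\wedge\Pi c^-}\lesssim\delta\sqrt U .
\]

If $|\beta K|\ge\frac1{100}$, it follows that $c^-=\beta'c+K'+O(\delta)$ with bounded real $\beta',K'$. Iterating once gives $c^-=\beta'^2c^++(1+\beta')K'+O(\delta)$, and Lemma \ref{lem:mono} applies to $w=c$.

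If $|\beta K|<\frac1{100}$, we divide $d=\beta c+K+O(\delta)$ by $s$ and obtain
\[
t^+=\Phi(t)+O(\delta),\qquad\Phi(v)=\beta v+K\sqrt{1+v^2}.
\]
When $|K|\le|\beta|$, the map $\Phi$ is monotone. When $|\beta|+|K|\le\frac12$, we have $|\Phi'|\le\frac12$. In both cases Lemma \ref{lem:mono} applies to $w=t$ and $\Psi=\Phi\circ\Phi$.

In the remaining case, $|K|>\frac14$ and $|\beta|<\frac1{25}$. Replacing $t$ by $-t$ if necessary, we assume $K>0$. Then $\Phi\ge\frac15$ everywhere, and $\Phi'\ge\frac1{4\sqrt{26}}-\frac1{25}>0$ on $[\frac15,\infty)$. From $t=\Phi(t^-)+O(\delta)$ we get $\max\{t,\frac15\}=t+O(\delta)$. Thus $\Phi$ can be replaced by the monotone map $v\mapsto\Phi(\max\{v,\frac15\})$, and the lemma applies again. This completes Step 1.

\smallskip
\emph{Step 2: relations for the steady state.} Fix a real point with $S=0$ and $|D|\le\varepsilon$, and use $(S,D)$ as coordinates. By \eqref{eq:rel}, there are a bounded number $k$ and a derivative $\partial=h_S\partial_S+h_D\partial_D$ with $h_S^2+h_D^2=1$ such that $\cL_E(ku+\partial u)=O(\delta)$. Lemma \ref{lem:L} gives $ku+\partial u=O(\delta)$.

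By Step 1, Lemma \ref{lem:Y} and Cauchy's estimates, $kY+\partial Y$ and $kY^*+\partial Y^*$ are also $O(\delta)$. Taking their sum and their difference in \eqref{eq:Y} shows that
\[
k+\partial Y_0/Y_0=O(\delta),\qquad\sin\nu\cdot\partial\omega=O(\delta).
\]
On the line $S=0$ we have $P=-D^2/4$ and $\partial_SP=\partial_S\Lambda=0$. With $b=D/(1+P)$, it follows that on this line
\[
Y_0=\frac n{(1+P)(1+b^2\sin^2\nu)},\quad\omega=b+\frac{1-P}{1+P}\,\xi,\quad\frac{\partial_SY_0}{Y_0}=\frac\xi{1+P},\quad\partial_S\omega=-\frac{\xi\omega}{1+P}.
\]
Writing $b'=db/dD\ge1$, we arrive at
\begin{align}
\Pi\Big(\frac{h_S\,\xi}{1+P}-\frac{2h_D\,bb'\sin^2\nu}{1+b^2\sin^2\nu}\Big)&=O(\delta),\label{eq:sym}\\
\sin\nu\cdot\Big(h_D\,\partial_D\omega-\frac{h_S\,\xi\omega}{1+P}\Big)&=O(\delta).\label{eq:anti}
\end{align}

\smallskip
\emph{Step 3: evaluation at two points.} First take $D=0$, where $b=0$, $\omega=\xi$ and $\partial_D\omega=1$. If $|h_S|\le\frac12$, then $|h_D-h_S\xi^2|\ge\frac13$. In this case \eqref{eq:anti} gives $V\lesssim\delta^2$ and we are done. Otherwise \eqref{eq:sym} gives $\xi=\xi_0+O(\delta)$, where $\xi_0$ is the mean of $\xi$.

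Next take $|D|=\varepsilon$ with $D\xi_0\ge0$, and let $(h_S,h_D)$ belong to this point. We may replace $\xi$ by $\xi_0$ in both relations. The function $n\mapsto(1-n^2)/(1+b^2(1-n^2))$ is bi-Lipschitz on $[\sin a,1]$. So \eqref{eq:sym} and \eqref{eq:pairs} give
\[
|h_D|\,\norm{\Pi n}\lesssim\delta .
\]
The bracket in \eqref{eq:anti} is now a number, and $\norm{\Pi n}\le\norm{1-n}\le\norm{\sin\nu}$. Hence $|h_S\,\xi_0\,\omega(\xi_0)|\,\norm{\Pi n}\lesssim\delta$ as well. Our choice of sign ensures $|\omega(\xi_0)|\ge|b|\ge\varepsilon$. As $|h_S|+|h_D|\ge1$, we conclude that $|\xi_0|\,\norm{\Pi n}\lesssim\delta$.

Consequently $\Pi(\xi n)$ and $\Pi(\xi n^2)$ are $O(\delta)$. By \eqref{eq:xin} and \eqref{eq:pairs}, this gives $W\lesssim\delta^2$.
\end{proof}

\subsection{The stability estimate}
We need a standard fact on sublevel sets and include its short proof.

\begin{lemma}\label{lem:sub}
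For every $B\ge1$ there are $C,\gamma>0$ with the following property. Let $f$ be holomorphic in the interior of $\bD$, with $|f|\le B$ and $\max_{|E_1|,|E_2|\le1/2}|f|\ge1/B$. Then for $0<\eta\le1$, the set of real $E\in\bD_0$ with $|f(E)|<\eta$ has area at most $C\eta^\gamma$.
\end{lemma}

\begin{proof}
By Montel's theorem these functions form a compact family, which does not contain zero. Given a member $f_0$ and a real point of $\bD_0$, some real directional derivative of $\operatorname{Re}f_0$ or $\operatorname{Im}f_0$, of some order $j\ge0$, is non-zero there. It stays away from zero on a real disc about the point, uniformly for all $f$ near $f_0$.

If $j=0$, the sublevel set misses this disc for small $\eta$. If $j\ge1$, we apply on parallel lines the estimate $|\{|g|\le\eta\}|\le C_j\eta^{1/j}$, valid for real $g$ with $|g^{(j)}|\ge1$ on an interval \cite{CCW}. Finitely many such pairs of neighbourhoods cover all functions and all points.
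\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass} there are $C,\gamma>0$, depending only on $a$, $TR$ and $\Cad$, such that the following holds. For every flip angle sequence and every $\eta\in(0,1]$ there is a set $\mathcal E\subset C_{ad}$ of area at most $C\eta^\gamma$ such that, for $\theta_0\in C_{ad}\setminus\mathcal E$,
\[
\norm{y(\tilde x)-y(x)}\ge C^{-1}\eta\sqrt N\,|\tilde x-x|
\]
for all $x,\tilde x$ in $\mathcal B(\theta_0)=\{(\rho,\theta)\in\Cad:|\theta-\theta_0|\le\eta/C\}$. In particular, $\lambda\ge C^{-2}\eta^2N$ on $\mathcal B(\theta_0)$.
\end{theorem}

\begin{proof}
Suppose first that $N$ exceeds a large constant. By Proposition \ref{prop:key}, $\norm G\gtrsim\sqrt{UN}$ at some point with $|E_1|,|E_2|\le\frac12$. Let $f$ be the component of $G/\sqrt{UN}$ in the direction that $G$ has at this point. By \eqref{eq:wedge}, Lemma \ref{lem:sub} applies to $f$. Let $\mathcal E$ consist of those $\theta$ for which $|f(E)|<\eta$.

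Let $\theta_0\notin\mathcal E$ and $x,\tilde x\in\mathcal B(\theta_0)$, and put $\tilde A_2=A_2-h_1Z_3$ as in \eqref{eq:secant}. Since $f$ is uniformly Lipschitz on $\bD_0$, \eqref{eq:wedge} shows that for large $C$
\[
\norm{\Pi A_1\wedge\Pi\tilde A_2}\ge\tfrac12\eta\sqrt{UN}.
\]
Take the wedge product of $\Pi(h_1A_1+h_2\tilde A_2)$ with $\Pi A_1$ and with $\Pi\tilde A_2$. Both have norm $\lesssim\sqrt U$, so $\norm{\Pi(h_1A_1+h_2\tilde A_2)}\gtrsim\eta\sqrt N|h|$. Using \eqref{eq:secant} with and without $\Pi$, we obtain
\[
\norm{y(\tilde x)-y(x)}\gtrsim\eta\sqrt N\,|h|,\qquad\norm{y(\tilde x)-y(x)}\gtrsim\sqrt L\,\big(|\tilde\kappa-\kappa|-C|h|\big).
\]
As $N\lesssim L$, these two bounds prove the claim.

If $N$ is bounded, three frames suffice. Put $g=\cot(\alpha_1/2)$ and $q_j=y_j/(s_jy_1)$. The recursion gives
\[
q_2=gE_1+t_2E_2-\frac1{s_1},\qquad q_3=(t_2E_1+t_3E_2)s_2q_2-\frac P{s_2}-\frac{1-E_1}{s_1}.
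\]
With $w=(gt_3-t_2^2)s_2$, the Jacobian determinant of $E\mapsto q=(q_2,q_3)$ is
\[
f(E)=g\Big(w-\frac1{s_2}\Big)E_1+t_2\Big(w+\frac1{s_2}\Big)E_2-\frac{w+t_2}{s_1}.
\]
The numbers $w+t_2$ and $w-1/s_2$ differ by $\cot(\alpha_2/2)\ge\tan(a/2)$. Thus Lemma \ref{lem:sub} applies to this $f$, and we define $\mathcal E$ as before. The first two derivatives of $q$ are bounded, so $|q(\tilde E)-q(E)|\gtrsim\eta|h|$ within distance $\eta/C$ of a point where $|f|\ge\eta$. Since $y_1=-\rho|E_2|s_1$ is bounded away from zero and determines $\rho$ once $E$ is known, the claim follows.
\end{proof}

\subsection{Exceptional tissues}
Every tissue is exceptional for some sequence.

\begin{proposition}\label{prop:exc}
Let $x\in\Cad$, and let $I\subset(a,\pi-a)$ be a non-empty open interval. There are three angles in $I$ and a number $\varepsilon>0$ such that the following holds for all $L$. The sequence that alternates between the first two angles for $\lfloor L/2\rfloor$ frames, and then equals the third, has $N\ge\varepsilon L$ and $\lambda(x)\le C$.
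\end{proposition}

\begin{proof}
Up to a factor, the only directional derivative that annihilates $S/(1+P)$ at $E$ is
\[
\partial_*=(1-E_1^2)\partial_1-(1-E_2^2)\partial_2 .
\]
The function $\partial_*\omega$ is rational in $\xi$. It is positive at $\xi=0$, where $\nabla\omega=(1+E_2^2,\,-1-E_1^2)/(1+P)^2$. Choose $\xi\in\cos I\setminus\{0\}$ with $\partial_*\omega(\xi)\ne0$, and a unit directional derivative $\partial$ with $\partial\omega(\xi)=0$. Then $\partial(S/(1+P))\ne0$.

Let $\psi=\partial Y_0/Y_0$. The function $\xi'\mapsto\psi(\xi',1)=-\partial\log(1+P-S\xi')$ is strictly monotone. For $n<1$ close to $1$, there is therefore $\xi'$ close to $\xi$ with $\psi(\xi',1)=\psi(\xi,n)=:-k$. We take a pair of angles with coordinates $(\xi,n)$, and $\arccos\xi'$ as the third angle. All three lie in $I$ if $n$ is close enough to $1$.

By \eqref{eq:Y}, $kY+\partial Y$ vanishes except at the junction of the two halves. Since $\alpha^+-\alpha^-=O(1)$, Lemma \ref{lem:Y} and Cauchy's estimates give $ku+\partial u=O(1)$. Hence $\lambda(x)\lesssim1$.

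On the other hand, $V$ grows linearly in $L$ because $n<1$. So does $W$, by \eqref{eq:xin}, because $(\xi n,\xi n^2)\ne(\xi',\xi')$.
\end{proof}

For smooth sequences with enough variation, this cannot happen when $T_2\le T_1$. Let
\[
V_2=\sum_{\ell=2}^{L-1}(\alpha_{\ell+1}-2\alpha_\ell+\alpha_{\ell-1})^2 .
\]

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{ass}, $V\le C(1+V_2+\lambda(x))$ for all $x\in\Cad$ with $T_2\le T_1$. In particular, if $V\ge2C(1+V_2)$, then $\lambda(x)\asymp N\asymp V$ for all these $x$.
\end{theorem}

\begin{proof}
Assume $V\ge1$, and put $\dot\alpha=\alpha^+-\alpha$ and $\delta=1+\sqrt{V_2}+\sqrt{\lambda(x)}$. Summation by parts in $\sum\dot\alpha^3(\alpha^+-\alpha)$ gives $\norm{\dot\alpha^2}^2\lesssim1+\norm{\dot\alpha^2}\sqrt{V_2}$, so $\dot\alpha^2=O(\delta)$. For smooth $f$, Taylor's formula then yields
\[
f(\alpha^\pm)=f(\alpha)\pm f'(\alpha)\dot\alpha+O(\delta),\qquad(f(\alpha)\dot\alpha)^\pm=f(\alpha)\dot\alpha+O(\delta).
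\]
Below, $H$ and the $g_i$ are smooth functions evaluated at $\alpha$. For $H=s/(1+P-Sc)>0$ we get $\cL_EH=1+g_0\dot\alpha+O(\delta)$ and $\cL_E(g_0H\dot\alpha)=g_0\dot\alpha+O(\delta)$. Lemma \ref{lem:L} shows that $u=H-g_0H\dot\alpha+O(\delta)$. Hence
\[
A_1=g_1+g_2\dot\alpha+O(\delta),\qquad g_1=\frac{c-E_2}{1+P-Sc},\qquad g_1'=-\frac{(1-E_2^2)s}{(1+P-Sc)^2}.
\]
From $\cL_Eu=1$ we obtain the identity
\[
A_*:=(1-E_2^2)A_2-(1-E_1^2)A_1+D=(1-P)(t^+-t)u+D\big(u^+/s^+-u^-/s\big).
\]
Using $H'=H(t-SH)$, it gives
\[
A_*=g_3\dot\alpha+O(\delta),\qquad g_3=-\frac H{s^2}\big(1-P-Dc+2DS\,Hs\big).
\]
Here $1-P>|D|$ and $DS=E_1^2-E_2^2\ge0$. Thus $g_1'$ and $g_3$ are negative and bounded away from zero.

Apply $\cL_E$ to the derivative of $y$ along an eigenvector for $\lambda(x)$, and express the result through $1$, $A_1$ and $A_*$. This yields numbers with $|k|+|b_1|+|b_2|\asymp1$ and
\begin{equation}\label{eq:slow}
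k+b_1g_1+(b_1g_2+b_2g_3)\dot\alpha=O(\delta).
\end{equation}
Differences of consecutive entries give $b_1g_1'\dot\alpha=O(\delta)$, so $|b_1|\sqrt V\lesssim\delta$.

Next multiply \eqref{eq:slow} by $\dot\alpha$ and sum. We have $|\sum\dot\alpha|\lesssim1$, and comparison with the increments of a primitive of $g_1$ gives $|\sum g_1\dot\alpha|\lesssim V$. Therefore $|b_2|V\lesssim\delta\sqrt V+1+|b_1|V$, and so $|b_2|\sqrt V\lesssim\delta$.

Finally, \eqref{eq:slow} implies $|k|\sqrt L\lesssim\delta+(|b_1|+|b_2|)\sqrt L$. Since $V\lesssim L$, also $|k|\sqrt V\lesssim\delta$. Altogether $V\lesssim\delta^2$. The last assertion follows from Theorem \ref{thm:upper} and $N\le1+V$.
\end{proof}

For example, let $\alpha_\ell=g(\ell/\tau)$ with a fixed smooth, periodic and non-constant $g$. Once $\tau$ and $L/\tau^2$ are large, we have $\lambda\asymp L/\tau^2$ for all tissues with $T_2\le T_1$, with constants that also depend on $g$.

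\section{Consequences for undersampled and noisy data}\label{sec:stat}

We return to \eqref{eq:Q} on a $J\times J$ grid, with $\mathcal F$ the unitary discrete Fourier transform and with pixel values in $\Cad$. The real and imaginary parts of the sampled coefficients carry independent centred Gaussian errors of variance $\sigma^2>0$. The masks are chosen independently of the noise. In \emph{random echo-planar sampling} \cite{DPVW}, $p$ divides $J$, and frame $\ell$ keeps the rows congruent to $\zeta_\ell$ modulo $p$, with independent uniform $\zeta_\ell$.

\begin{theorem}\label{thm:stat}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] Suppose that each mask keeps at most a fraction $1/p$ of the coefficients. Fix an image and a pixel whose value $x$ has distance at least $r>0$ from the boundary of $\Cad$. There is a second image, differing only in this pixel and by at most $r$, such that every estimator of the pixel value has mean squared error at least
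\[
C^{-1}\min\{r^2,\ p\sigma^2/N\}
\]
for one of the two images.
\item[(ii)] Suppose that the data are fully sampled, and let a pixel have value $x\in\mathcal B(\theta_0)$ with $\theta_0\notin\mathcal E$, as in Theorem \ref{thm:lower}. The non-linear least-squares fit $\hat x$ over $\mathcal B(\theta_0)$ satisfies $\mathbb E|\hat x-x|^2\le C\sigma^2/(\eta^2N)$.
\item[(iii)] Consider random echo-planar sampling, and suppose that $\lambda\ge\lambda_*>0$ at all pixels. With probability at least $1-3J^2\exp(-\lambda_*/(Cp))$ over the masks, the least-squares solution of the problem linearized at the true image has mean squared error at most $6p\sigma^2/\lambda(x)$ at each pixel, where $x$ is the value of that pixel.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use Le Cam's two-point method \cite[Chapter 2]{Ts}. Apply Theorem \ref{thm:upper} with radius $\min\{r,\ C^{-1}\sigma\sqrt{p/N}\}$. All entries of $\mathcal F$ have the same modulus, so the noiseless data of the two images differ in norm by at most $\norm{y(\tilde x)-y(x)}/\sqrt p\le\sigma$. The two data distributions thus have total variation distance at most $\frac12$. Under one of them, the estimator errs by at least $|\tilde x-x|/2$ with probability at least $\frac14$.

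(ii) After inverting $\mathcal F$ we observe $y(x)+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. By minimality, $v=y(\hat x)-y(x)$ satisfies $\norm v^2\le2\epsilon^\top v$. Put $\mathcal T_Ev=(v_1,\cL_Ev)$. By \eqref{eq:secant}, $\mathcal T_{\hat E}v$ lies in a subspace of dimension at most five that does not depend on $\hat x$. If $b_j$ is an orthonormal basis of this subspace, Lemma \ref{lem:L} gives
\[
\norm v\lesssim\sum_j\ \sup_{E\in\bD_0}\big|\epsilon^\top\mathcal T_E^{-1}b_j\big| .
\]
Each function $E\mapsto\epsilon^\top\mathcal T_E^{-1}b_j$ is holomorphic and has second moment $\lesssim\sigma^2$ at every point of $\bD$. By the mean value inequality, its squared supremum over $\bD_0$ is bounded by a constant times the integral of its squared modulus over $\bD$. Hence $\mathbb E\norm v^2\lesssim\sigma^2$, and Theorem \ref{thm:lower} applies.

(iii) After a unitary transformation of the data, the problem splits into $J^2/p$ groups of $p$ aliased pixels $x_0,\dots,x_{p-1}$. For each group, frame $\ell$ measures $p^{-1/2}\sum_je^{-2\pi\mathrm ij\zeta_\ell/p}y_\ell(x_j)$. The independent vectors
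\[
w_\ell=\big(e^{2\pi\mathrm ij\zeta_\ell/p}F(x_j)^{-1/2}\nabla y_\ell(x_j)\big)_j\in\mathbb C^{3p}
\]
satisfy $\sum_\ell\mathbb E\,w_\ell w_\ell^*=\mathrm{Id}$ and $|w_\ell|^2\le Cp/\lambda_*$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}. For independent positive semidefinite $m\times m$ matrices with norms at most $B$ and expected sum $\mathrm{Id}$, it shows that the sum is at least $\frac12\mathrm{Id}$ except with probability at most $m\exp(-1/(8B))$. On this event, the normal matrix of the group is at least $(2p)^{-1}\operatorname{diag}(F(x_j))$. The covariance at pixel $j$ is then at most $2p\sigma^2F(x_j)^{-1}$. Taking traces and a union bound over the groups finishes the proof.
\end{proof}

We can now say for which infinite sequences additional frames keep helping. Let $N_L$ and $\lambda_L$ refer to the first $L$ frames.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, consider an infinite flip angle sequence and the conditions
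\begin{enumerate}
\item[(a)] $\alpha_{\ell+1}-\alpha_\ell$ is square summable;
\item[(b)] both $\alpha_\ell+\alpha_{\ell+1}$ and $\cos\alpha_\ell+\cos\alpha_{\ell+1}$ differ from constants by square summable sequences.
\end{enumerate}
If (a) or (b) holds, then $\lambda_L$ is bounded on $\Cad$ uniformly in $L$. In this case no estimator is consistent on a non-empty open subset of $\Cad$, even from fully sampled data. If neither holds, then $\lambda_L(\rho,\theta)\to\infty$ for almost every $\theta$ and all $\rho$.
\end{corollary}

\begin{proof}
The quantities $V$, $W$ and $\lambda_L$ are non-decreasing in $L$, and the minimizers $m_1,m_2$ in $W$ stay bounded. So $N_L$ is bounded exactly when (a) or (b) holds.

In that case, apply Theorem \ref{thm:upper} with a small fixed $r$, and let $\tilde x\ne x$ be a limit point of the resulting tissues as $L\to\infty$. Then $\sum_{\ell\ge1}|y_\ell(\tilde x)-y_\ell(x)|^2\le\sigma^2$. The two-point argument above applies to this pair for every $L$.

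Otherwise $N_L\to\infty$. Fix $\eta$. If $\lambda_L(\rho,\theta)$ is bounded for some $\rho$, then $\theta$ lies in the exceptional set of Theorem \ref{thm:lower} for all large $L$. By Fatou's lemma, such $\theta$ occupy an area of at most $C\eta^\gamma$. Let $\eta\to0$.
\end{proof}

\section{Concluding remarks}
Under Assumption \ref{ass}, the number $L$ in the error estimate of \cite{DHP} has to be replaced by the effective number $N$ of \eqref{eq:N}. No reconstruction method can improve on the resulting order. For every flip angle sequence, least squares attains it locally from fully sampled data, outside a small set of relaxation times. In particular, the rate $L^{-1/2}$ requires both $V$ and $W$ to grow linearly in $L$.

The constants have not been optimized and are not claimed to be uniform as $TR/T_1\to0$. The stability estimate is local in $\theta$, and for undersampled data the upper error bound concerns the linearized problem. Variable repetition times, general phases and off-resonance change the steady states, and we leave the corresponding effective numbers open.

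\appendix
\section*{Appendix: Computations for two-periodic steady states}
Put $m=\cos\mu=\xi n$. The addition formulas give
\begin{gather*}
ss^+=n^2-m^2,\qquad cc^+=n^2+m^2-1,\qquad s+s^+=2n\sin\mu,\qquad s-s^+=2m\sin\nu,\\
ss^+(t^++t)=2m\sin\mu,\qquad ss^+(t^+-t)=2n\sin\nu .
\end{gather*}
Since $s^{-2}-t^2=1$, the determinant of \eqref{eq:steady}, multiplied by $ss^+$, is up to sign
\[
1+P^2+2Pss^+-(E_1^2+E_2^2)cc^+=(1+P)^2+D^2-S^2m^2-D^2n^2=\Lambda .
\]
Cramer's rule gives
\begin{align*}
\Lambda(Y+Y^*)&=(1+P)(s+s^+)+S\,ss^+(t^++t)=2n(1+P+S\xi)\sin\mu,\\
\Lambda(Y-Y^*)&=(1-P)(s-s^+)+D\,ss^+(t^+-t)=2n(D+(1-P)\xi)\sin\nu,
\end{align*}
which is \eqref{eq:Y}. With $B=nY_0/(ss^+)$ and $s^+=n(\sin\mu-\xi\sin\nu)$, we further obtain
\begin{align*}
X=\tfrac12(t^+-t)Y&=B\big(\sin\mu\sin\nu+\omega\sin^2\nu\big),\\
\tfrac12(t^++t)Y&=B\xi\big(\sin^2\mu+\omega\sin\mu\sin\nu\big),\\
Y^*/s&=B\big(\sin^2\mu-(\xi+\omega)\sin\mu\sin\nu+\xi\omega\sin^2\nu\big).
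\end{align*}
Eliminating $\sin\mu\sin\nu$ by means of the first line proves \eqref{eq:X}.

\begin{thebibliography}{99}
\bibitem{Ass} J.~Assl\"ander, D.~S. Novikov, R.~Lattanzi, D.~K. Sodickson and M.~A. Cloos, \emph{Hybrid-state free precession in nuclear magnetic resonance}, Commun. Phys. \textbf{2} (2019); arXiv:1807.03424.
\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. \textbf{12} (1999), 981--1015.
\bibitem{DPVW} M.~Davies, G.~Puy, P.~Vandergheynst and Y.~Wiaux, \emph{A compressed sensing framework for magnetic resonance fingerprinting}, SIAM J. Imaging Sci. \textbf{7} (2014), 2623--2656.
\bibitem{DRP} S.~C.~L. Deoni, B.~K. Rutt and T.~M. Peters, \emph{Rapid combined $T_1$ and $T_2$ mapping using gradient recalled acquisition in the steady state}, Magn. Reson. Med. \textbf{49} (2003), 515--526.
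\bibitem{DHP} G.~Dong, M.~Hinterm\"uller and K.~Papafitsoros, \emph{Quantitative magnetic resonance imaging: From fingerprinting to integrated physics-based models}, SIAM J. Imaging Sci. \textbf{12} (2019); arXiv:1903.11979 (numbering as in the arXiv version).
\bibitem{Kal} B.~Kaltenbacher, \emph{On uniqueness of coefficient identification in the Bloch--Torrey equation for magnetic resonance imaging}, arXiv:2506.13708.
\bibitem{Lei} D.~Leit\~ao, R.~P.~A.~G. Teixeira, A.~Price, A.~Uus, J.~V. Hajnal and S.~J. Malik, \emph{Efficiency analysis for quantitative MRI of T1 and T2 relaxometry methods}, arXiv:2005.02876.
\bibitem{Lj} L.~Ljung, \emph{System Identification: Theory for the User}, 2nd ed., Prentice Hall, 1999.
\bibitem{Ma} D.~Ma et al., \emph{Magnetic resonance fingerprinting}, Nature \textbf{495} (2013), 187--192.
\bibitem{SWM} E.~D. Sontag, Y.~Wang and A.~Megretski, \emph{Input classes for identification of bilinear systems}, arXiv:math/0610633.
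\bibitem{Tr} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.
\bibitem{Ts} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Zhao} B.~Zhao et al., \emph{Optimal experiment design for magnetic resonance fingerprinting: Cram\'er--Rao bound meets spin dynamics}, IEEE Trans. Med. Imaging \textbf{38} (2019); arXiv:1710.08062.
\end{thebibliography}

\end{document}
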